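# Sharp Consistency Thresholds for Least Squares Wavelet Estimation in Additive Models with a Positive Design Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnaidt Grez and Vidakovic estimate an additive regression function by least squares on $K=2^J$ periodic scaling functions per predictor, and truncate the fit at a level $\beta_n$. Their consistency theorem requires $K\beta_n^4\log\beta_n/n\to0$.

In this paper we determine how far this condition can be relaxed, including the constant. We take a fixed number of predictors, components of bounded variation, independent errors with finite variance, and a design density that is bounded above and below and has continuous marginals. The basis consists of Daubechies scaling functions other than Haar, or of B-splines of degree at least two. For $K\to\infty$, $K=o(n)$ and $\beta_n\to\infty$, the threshold for the $\mathbb L_2$-risk is
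$$\frac{K\log\beta_n^2}{n}=\kappa,\qquad \kappa=\frac{L\,h_*}{1-\alpha/2}.$$
Here $L$ is the support length of the scaling function, $\alpha$ is the exponent of its small values, and $h_*$ is the minimum of the marginal densities. Below the threshold the risk tends to zero, provided the coefficients of unobserved basis functions are filled in by interpolation. Above it, for regularly growing $K$ and $\beta_n$, every least squares solution has unbounded risk.

Without truncation, the same constant gives the threshold $K=\kappa n/\log n$ for strong consistency. This lies strictly beyond the point where the design matrix acquires zero columns. For cubic splines with uniform marginals, $\kappa=24/5$.

## 1 Introduction

An additive model writes a regression function of $p$ predictors as a sum of $p$ univariate functions. Expanding each of them in $K$ local basis functions reduces the problem to linear least squares, and gives univariate convergence rates (Stone [15]). When the design is random, some basis functions are barely observed, and their fitted coefficients can be very large. The usual protection is to truncate the fit.

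Schnaidt Grez and Vidakovic [13] study this procedure for periodic wavelets. They prove strong consistency and convergence of the risk when $K\beta_n^4\log\beta_n/n\to0$ and $\beta_n^4=o(n^{1-\delta})$, and they propose $\beta_n=4\sigma\sqrt{\log n}$. Their simulations use $K$ of order $n/\log^2n$, which already falls outside this condition. They also report very large coefficients where data are scarce.

In this paper we find the resolution at which such coefficients destroy consistency. We keep the upper and lower bounds on the design density that are standing assumptions in [13], and add continuity of the marginals. With the truncation level proposed there, the answer is $K=\kappa n/\log\log n$. With no truncation, it is $K=\kappa n/\log n$. The closest earlier results are the following.

(i) **Distribution-free bounds.** The proof in [13] follows Chapters 10 and 11 of Györfi et al. [8]. Mourtada, Vaškevičius and Zhivotovskiy [12] removed the logarithm from the corresponding risk bound. Their result gives convergence of the risk when $K\beta_n^2/n\to0$, that is, $K=o(n/\log n)$ for the level above. These arguments need no lower bound on the density, whereas ours do.

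(ii) **Concentration of the Gram matrix.** Huang [9], Belloni et al. [1] and Chen and Christensen [2] analyze untruncated series estimators under essentially the condition $K\log K/n\to0$. Cohen, Davenport and Leviatan [3] allow $K$ up to a small multiple of $n/\log n$. Recent work on additive models also controls the smallest eigenvalue of the Gram matrix [7]. In part of our range that eigenvalue is zero, even after the redundant constants are removed.

(iii) **Negative results.** The untruncated estimator can have infinite expected error; see Chapter 10 of [8]. Arbitrarily rare samples can cause this, so it does not locate the failure of convergence in probability. We know of no earlier sharp threshold for $\mathbb L_2$-consistency in the present setting, even for $p=1$.

Two ideas in the proofs are borrowed. Lemma 1 uses the Nikishin–Maurey factorization argument [11]. Restoring a spectral gap by discarding a few poorly sampled indices is familiar from sparse random graphs [4].

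### 1.1 About the Scaling Functions

For a function $\phi$ supported on $[0,L]$, with $L\ge2$ an integer, put
$$\Phi(u)=(\phi(u+l))_{l=0}^{L-1},\qquad \omega(t)=\big|\{u\in[0,L]:|\phi(u)|\le t\}\big|,\qquad \alpha=\liminf_{t\to0}\frac{\log\omega(t)}{\log t}.$$
We assume:

- **(W1)** $\phi$ is continuous and $\sum_k\phi(u-k)=1$.
- **(W2)** For every $z\ne0$, $z\cdot\Phi(u)\ne0$ for almost every $u\in[0,1]$.
- **(W3)** $0<\alpha\le2/(L+1)$.

The definition of $\alpha$ gives $\int_0^L|\phi|^{-\gamma}<\infty$ for $0<\gamma<\alpha$. By (W2) and compactness of the unit sphere,
$$\rho(t):=\sup_{|z|=1}\big|\{u\in[0,1]:|z\cdot\Phi(u)|\le t\}\big|\longrightarrow0\qquad(t\to0).\tag{1}$$

#### Proposition 1

*Conditions (W1)–(W3) hold in the following cases.*

*(a) The B-spline of degree $s\ge2$. Here $L=s+1$ and $\alpha=1/s$.*

*(b) The extremal phase Daubechies scaling function with $N\ge2$ vanishing moments. Here $L=2N-1$. For $N=2$, $\alpha\le1/\log_2(2+2\sqrt3)$.*

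The proof is in Appendix B.

## 2 The Additive Regression Model

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where
$$Y=f(X)+\sigma\epsilon,\qquad f(x)=\sum_{j=1}^pf_j(x_j).$$
The number $p\ge1$ is fixed and $\sigma>0$. The error $\epsilon$ is independent of $X$, with mean zero and variance one. Any intercept is included in $f_1$. We assume:

- **(A1)** The law $\mu$ of $X$ has a density $h$ on $[0,1]^p$ with $0<h_0\le h\le M$. Its marginal densities $h_1,\dots,h_p$ are continuous on $[0,1]$.
- **(A2)** Each $f_j$ has bounded variation.

We write $\|\cdot\|$ for the norm of $\mathbb L_2(\mu)$, and define
$$h_*=\min_{1\le j\le p}\ \min_{u\in[0,1]}h_j(u),\qquad \kappa=\frac{Lh_*}{1-\alpha/2}.$$

#### Remarks

(i) The predictors may be dependent. The components need not be periodic or continuous.

(ii) Condition (W3) is equivalent to $Lh_*<\kappa\le(L+1)h_*$.

## 3 Consistency Thresholds for the Least Squares Estimator

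### 3.1 Least Squares problem formulation

Let $K=K_n=2^{J(n)}$ and $\lambda=n/K$. An *index* is a pair $\nu=(j,k)$ with $1\le j\le p$ and $k\in\mathbb Z/K\mathbb Z$. Its neighbors are $\nu^\pm=(j,k\pm1)$. Define
$$\phi_\nu(x)=\sum_{l\in\mathbb Z}\phi(K(x_j+l)-k),\qquad v_{\mathbf c}=\sum_\nu c_\nu\phi_\nu,\qquad \mathcal F_n=\{v_{\mathbf c}:\mathbf c\in\mathbb R^{pK}\}.$$
For Daubechies functions, this is the space used in [13].

The *cell* $I_{jk}$ is the set $\{x:k/K\le x_j<(k+1)/K\}$. The function $\phi_\nu$ vanishes outside its support $S_\nu=I_{jk}\cup\dots\cup I_{j,k+L-1}$. On $I_{jk}$, the $j$-th component of $v_{\mathbf c}$ equals
$$z\cdot\Phi(Kx_j-k),\qquad z=(c_{j,k-l})_{l=0}^{L-1}.\tag{2}$$

Let $\mathbf B=(\phi_\nu(X_i))_{i\le n,\,\nu}$ and $\mathbf Y=(Y_i)_{i\le n}$. A *least squares solution* is a measurable minimizer $\hat{\mathbf c}$ of $|\mathbf B\mathbf c-\mathbf Y|^2$, and we set $\hat f_n=v_{\hat{\mathbf c}}$. The estimator is $T_{\beta_n}\hat f_n$, where $T_\beta$ clips values to $[-\beta,\beta]$ and $T_\infty$ is the identity.

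The minimizer need not be unique, even when $pK\le n$. Each of the $p$ blocks contains the constants, and a column of $\mathbf B$ may be zero. The coefficient of a zero column is arbitrary, so a positive result needs some convention.

We call a solution *regular* if $\hat c_\nu$ lies between $\hat c_{\nu^-}$ and $\hat c_{\nu^+}$ whenever column $\nu$ is zero. Linear interpolation across runs of zero columns makes any solution regular. Our positive results hold for all regular solutions, and our negative results hold for all solutions.

Throughout, (A1), (A2) and (W1)–(W3) are in force. The sequences $K_n$ and $\beta_n$ are deterministic, with
$$K_n\to\infty,\qquad K_n/n\to0,\qquad\beta_n\to\infty.$$
The letters $C$ and $\zeta$ denote large and small positive constants that do not depend on $n$, $K$ or $\beta_n$.

Given a sequence $b_n\to\infty$, we say that $K_n$ is:

- *subcritical for $b_n$* if $\limsup K_n\log b_n/n<\kappa$;
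- *supercritical for $b_n$* if $\liminf_iK_{n_i}\log b_{n_i}/n_i>\kappa$ along a subsequence with $\log b_{n_{i+1}}/\log b_{n_i}\to1$.

A subsequence is used because $K_n$ is a power of two, so the ratio usually oscillates.

### 3.2 The threshold for the $\mathbb L_2$-risk

#### Theorem 1: Risk of the truncated estimator

*Let $\beta_n<\infty$, and put $e_n=\inf_{v\in\mathcal F_n}\|v-f\|$.*

*(i) If $K_n$ is subcritical for $\beta_n^2$, every regular solution satisfies, for large $n$,*
$$\mathbb E\|T_{\beta_n}\hat f_n-f\|^2\le C\Big(\frac{K_n}n+e_n^2\Big)\longrightarrow0.$$

*(ii) If $K_n$ is supercritical for $\beta_n^2$, every least squares solution satisfies*
$$\limsup_{n\to\infty}\mathbb E\|T_{\beta_n}\hat f_n-f\|^2=\infty.$$

The proof is in Appendix G.

### 3.3 Strong consistency and convergence in probability

#### Theorem 2: Consistency with or without truncation

*Allow $\beta_n=\infty$.*

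*(i) If $K_n$ is subcritical for $b_n=n$, every regular solution satisfies $\|T_{\beta_n}\hat f_n-f\|\to0$ almost surely.*

*(ii) If $K_n$ is subcritical for $\min(\beta_n^2,n)$, every regular solution satisfies $\|T_{\beta_n}\hat f_n-f\|\to0$ in probability.*

*(iii) If $K_n$ is supercritical for $\min(\beta_n^2,n)$, every least squares solution satisfies $\|T_{\beta_n}\hat f_n-f\|\to\infty$ in probability along a subsequence.*

The proof is in Appendix H.

#### Remarks and comments

(i) The negative statements hold for every design, regression function and error law allowed in Section 2. This includes $f=0$ with a uniform design and Gaussian errors.

(ii) The constant has a simple explanation. Suppose that $S_\nu$ contains exactly one observation, and that $|\phi_\nu|\le1/\beta$ there. Where the marginal density is smallest, this has probability about $\beta^{-\alpha}e^{-Lh_*\lambda}$. The fit interpolates that observation, so it reaches height of order $\beta$. The contribution to the risk is about $\beta^{2-\alpha}e^{-Lh_*\lambda}$, which equals one at the threshold. Most of the proof shows that no other configuration is worse.

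(iii) For B-splines, the condition $\log b_{n_{i+1}}/\log b_{n_i}\to1$ can be dropped. The negative statements then hold whenever $\limsup K_n\log b_n/n>\kappa$.

### 3.4 Structure of the design matrix

The first lemma replaces the usual lower bound on the Gram matrix. It needs no logarithmic oversampling, but gives up a small part of the design space. Write $\|v\|_m^2=m^{-1}\sum_{i\le m}v(X_i)^2$.

#### Lemma 1

*For $0<\delta<1$ there are $C,\zeta>0$, depending only on $\delta$, with the following property. Let $V$ be a space of bounded measurable functions of dimension $D\ge1$, and let $m\ge CD$. With probability at least $1-e^{-\zeta m}$, there is a set $\Omega$ with $\mu(\Omega)\ge1-\delta$ such that*
$$\int_\Omega v^2\,d\mu\le C\|v\|_m^2\qquad\text{for all }v\in V.$$

The second lemma turns this into control of most coefficients.

#### Lemma 2

*For $0<\delta<1$ there are $C,\zeta>0$ such that the following holds for $K>L$ and $m\ge CK$. With probability at least $1-e^{-\zeta m}$, there are sets $A_j\subset\mathbb Z/K\mathbb Z$, each missing at most $\delta K$ elements, with*
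$$\min_{a_1+\dots+a_p=0}\ \sum_j\sum_{k\in A_j}(c_{jk}-a_j)^2\le CK\|v_{\mathbf c}\|_m^2\qquad\text{for all }\mathbf c.\tag{3}$$

The third lemma shrinks the exceptional set. On the exponential scale, an uncontrolled index is no more likely than an empty support at the lowest marginal density.

#### Lemma 3

*Fix $0<\eta<h_*$ and put $q=e^{-(h_*-\eta)\lambda}$. If $K$ and $\lambda$ are large enough, then $X_1,\dots,X_n$ determine a set $H$ of indices, called holes, and linear functionals $a_1,\dots,a_p$ with sum zero, with the following properties. Write $\tilde c_{jk}=c_{jk}-a_j(\mathbf c)$, so that $v_{\tilde{\mathbf c}}=v_{\mathbf c}$.*

*(a) For all $\mathbf c$, $\ \sum_{\nu\notin H}\tilde c_\nu^2\le C\lambda^{-1}|\mathbf B\mathbf c|^2$.*

*(b) For every $i$ and all $\nu\ne\nu'$,*
$$\mathbb P(\nu\in H\mid X_i)\le q^L,\qquad \mathbb P(\nu,\nu'\in H\mid X_i)\le q^{L+1}.$$

The last lemma is the quantitative lower bound.

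#### Lemma 4

*Fix $\eta>0$. Let $t=t_n\to0$ and $\beta_n\ge1/t_n$, and put*
$$\Lambda_n=t^{-2}\omega(t)\,e^{-L(h_*+\eta)\lambda}.$$
*For large $n$, every least squares solution satisfies $\mathbb E\|T_{\beta_n}\hat f_n-f\|^2\ge\Lambda_n$. If also $Kt^2\Lambda_n\to\infty$, then*
$$\mathbb P\big(\|T_{\beta_n}\hat f_n-f\|^2\ge\Lambda_n\big)\to1.$$
*Both statements also hold along subsequences.*

The four lemmas are proved in Appendices C–F.

### 3.5 Admissible choices of $J(n)$ and $\beta_n$

#### Corollary 1

*Fix $\theta>0$ and use a regular solution.*

*(a) Let $\beta_n=4\sigma\sqrt{\log n}$ and $J(n)=\lfloor\log_2(\theta n/\log\log n)\rfloor$. The risk tends to zero if $\theta<\kappa$.*

*(b) Let $\beta_n=\infty$ and $J(n)=\lfloor\log_2(\theta n/\log n)\rfloor$. The estimator is strongly consistent if $\theta<\kappa$.*

*In both cases, if $\theta>\kappa$, the error tends to infinity in probability along a subsequence.*

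To see this, let $b_n=\min(\beta_n^2,n)$. Then $\limsup K_n\log b_n/n=\theta$. This value is approached along the sample sizes $n_i$ at which $J$ increases, and $n_{i+1}/n_i\to2$. Theorems 1 and 2 now apply.

Proposition 1 gives the following values.

| Basis | $L$ | $\kappa/h_*$ |
|---|---|---|
| Quadratic B-splines | $3$ | $4$ |
| Cubic B-splines | $4$ | $24/5$ |
| B-splines of degree $s\ge2$ | $s+1$ | $2s(s+1)/(2s-1)$ |
| Daubechies, four filter coefficients | $3$ | in $(3,\,3.77)$ |
| Daubechies, $N\ge2$ vanishing moments | $2N-1$ | in $(2N-1,\,2N]$ |

#### Remarks

(i) Along any subsequence with $\liminf K\log n/n>Lh_*$, the matrix $\mathbf B$ has a zero column with probability tending to one (Appendix F). Thus, for $Lh_*<\theta<\kappa$ in part (b), the untruncated estimator is strongly consistent although the empirical and population norms fail to be equivalent on $\mathcal F_n$.

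(ii) The resolution $K\asymp n/\log^2n$ used in the simulations of [13] is subcritical for $n$. Under our assumptions, it gives strong consistency with no truncation.

## 4 Conclusions and Discussion

Under (A1), (A2) and (W1)–(W3), the truncation level affects consistency only through its logarithm. The factor $\beta_n^4\log\beta_n$ in [13] becomes $\log\beta_n^2$ for the risk, and $\log\min(\beta_n^2,n)$ for convergence in probability. In both cases the constant $\kappa$ cannot be increased. It depends on the design only through $h_*$, so dependence between the predictors does not move it.

Several cases remain open. We do not treat the critical value itself, or linear splines, which violate (W3). For resolutions above $\kappa n/\log n$, our positive results give convergence in mean and in probability, but not almost surely. For Daubechies functions the threshold is exact in terms of $\alpha$, but we have only bounded that exponent.

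## References

1. A. Belloni, V. Chernozhukov, D. Chetverikov, K. Kato. Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* 186 (2015).
2. X. Chen, T. Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* 188 (2015).
3. A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13 (2013); corrected version, arXiv:1111.4422.
4. A. Coja-Oghlan. On the Laplacian eigenvalues of $G_{n,p}$. *Combin. Probab. Comput.* 16 (2007).
5. I. Daubechies. *Ten Lectures on Wavelets*. SIAM, 1992.
6. L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
7. B. Ferrere, F. Gamboa, J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212 (2026).
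8. L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
9. J. Z. Huang. Local asymptotics for polynomial spline regression. *Ann. Statist.* 31 (2003).
10. P. G. Lemarié. Fonctions à support compact dans les analyses multi-résolutions; and Y. Meyer. Ondelettes sur l'intervalle. Both in *Rev. Mat. Iberoamericana* 7 (1991).
11. B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11 (1974).
12. J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919 (2021).
13. G. A. Schnaidt Grez, B. Vidakovic. Least squares wavelet-based estimation for additive regression models using non equally-spaced designs. arXiv:1804.03015 (2018).
14. M. Sion. On general minimax theorems. *Pacific J. Math.* 8 (1958).
15. C. J. Stone. Additive regression and other nonparametric models. *Ann. Statist.* 13 (1985).

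## Appendix A. Previous Theorems

**Theorem VC** (Vapnik–Chervonenkis; [6], Chapters 12–13). Let $V$ be a $D$-dimensional space of measurable functions. Let $\mu_m$ be the empirical measure of $m\ge D+1$ independent draws from $\mu$. Then
$$\mathbb P\Big(\sup_{v\in V,\,t\ge0}\big|(\mu_m-\mu)(|v|>t)\big|>\eta\Big)\le8\Big(\frac{em}{D+1}\Big)^{2(D+1)}e^{-m\eta^2/32}.$$

**Theorem S** (minimax theorem [14]). If $\mathcal W,\mathcal Q$ are nonempty convex subsets of $\mathbb L_2(\mu)$ and $\mathcal W$ is weakly compact, then
$$\min_{w\in\mathcal W}\sup_{Q\in\mathcal Q}\int wQ\,d\mu=\sup_{Q\in\mathcal Q}\min_{w\in\mathcal W}\int wQ\,d\mu.$$

**Theorem RM** (Rademacher–Menshov inequality). Orthogonal random variables $\xi_1,\dots,\xi_m$ satisfy
$$\mathbb E\max_{l\le m}\Big(\sum_{i\le l}\xi_i\Big)^2\le(\log_24m)^2\sum_{i\le m}\mathbb E\xi_i^2.$$

**Theorem LM** (local linear independence [10]). For a Daubechies scaling function and $z\ne0$, the function $z\cdot\Phi$ does not vanish identically on any open subinterval of $[0,1]$.

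## Appendix B. Proof of Proposition 1

Condition (W1) is standard in both cases.

(a) The entries of $\Phi$ form a basis of the polynomials of degree at most $s$ on $[0,1]$, which gives (W2). The B-spline is positive on $(0,L)$ and equals $u^s/s!$ at distance $u\le1$ from either endpoint. Hence $\omega(t)\asymp t^{1/s}$. Finally, $1/s\le2/(s+2)$ for $s\ge2$.

(b) Write $\phi(u)=\sum_{k=0}^Lg_k\phi(2u-k)$, and let $E=\{z\cdot\Phi:z\in\mathbb R^L\}\subset C[0,1]$. Restricting an element of $E$ to either half of $[0,1]$ and rescaling gives another element of $E$.

By Theorem LM and compactness, there is $\vartheta\in(0,1)$ such that this operation multiplies the supremum norm by at least $\vartheta$. By equicontinuity of the unit ball of $E$, there is $m$ such that every $F\in E$ satisfies $|F|\ge\|F\|_\infty/2$ on some dyadic interval of length $2^{-m}$. Apply this again on each remaining interval of that length. After $i$ rounds,
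$$\big|\{|F|<\tfrac12\vartheta^{mi}\|F\|_\infty\}\big|\le(1-2^{-m})^i.$$
This proves (W2) and $\alpha>0$.

For $0\le u\le1$, the refinement equation gives $\phi(u/2)=g_0\phi(u)$ and $\phi(L-u/2)=g_L\phi(L-u)$. With $g_*=\min(|g_0|,|g_L|)$, it follows that $\omega(g_*^i\|\phi\|_\infty)\ge2^{-i}$. So $\alpha\le1/\log_2(1/g_*)$ whenever $g_*<1$. Since $2/(L+1)=1/N$, it remains to show that $g_*\le2^{-N}$.

The filter satisfies ([5], Chapter 6)
$$\Big|\tfrac12\sum_kg_ke^{-\mathrm ik\xi}\Big|^2=\cos^{2N}(\xi/2)\sum_{l=0}^{N-1}\binom{N-1+l}{l}\sin^{2l}(\xi/2).$$
Comparing the terms of highest frequency gives $g_*^2\le|g_0g_L|=\binom{2N-2}{N-1}4^{2-2N}$. This is at most $4^{-N}$ for $N\ge6$, because $\binom{2l}{l}4^{-l}$ decreases in $l$ and equals $252/1024$ at $l=5$.

For $N=2,3,4,5$, Table 6.1 of [5], whose entries are $g_k/\sqrt2$, gives $|g_L|<0.19,\ 0.05,\ 0.02,\ 0.005$ respectively. These are below $2^{-N}$. For $N=2$ the exact value is $|g_L|=1/(2+2\sqrt3)$. ∎

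## Appendix C. Proof of Lemma 1

Put $\eta=\delta/32$. If $m/D$ is large enough, the supremum in Theorem VC is at most $\eta$ with probability at least $1-e^{-\zeta m}$. Fix such a sample. Markov's inequality for $\mu_m$ gives
$$\mu\big(v^2>\|v\|_m^2/\eta\big)\le2\eta\qquad\text{for all }v\in V.\tag{4}$$
This includes the case $\|v\|_m=0$.

Let $\mathcal Q$ be the convex set of finite sums $Q=\sum_lv_l^2$ with $v_l\in V$ and $\sum_l\|v_l\|_m^2\le1$. Given such a sum, put $v=\sum_l\xi_lv_l$, where the $\xi_l$ are independent standard normal variables.

If $Q(x)>8/\eta$, then $v(x)^2>8/\eta$ with probability at least $1/4$. Also, $\|v\|_m^2>8$ with probability at most $1/8$. Hence $v(x)^2>\|v\|_m^2/\eta$ with probability at least $1/8$. Integrating in $x$ and using (4), we obtain
$$\mu(Q>8/\eta)\le16\eta.$$

Let $\mathcal W=\{w:0\le w\le1,\ \int w\,d\mu\ge1-16\eta\}$. For each $Q\in\mathcal Q$, the indicator $w$ of $\{Q\le8/\eta\}$ belongs to $\mathcal W$ and satisfies $\int wQ\,d\mu\le8/\eta$. By Theorem S, a single $w\in\mathcal W$ satisfies this for all $Q\in\mathcal Q$.

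Take $\Omega=\{w\ge1/2\}$. Then $\mu(\Omega^c)\le32\eta=\delta$. By homogeneity, $\int_\Omega v^2d\mu\le(16/\eta)\|v\|_m^2$ for all $v\in V$. ∎

## Appendix D. Proof of Lemma 2

Put $\delta_1=\delta/(10p)$. By Lemma 1 and (A1), with the stated probability there is a set $\Omega$ whose complement has Lebesgue measure at most $\delta_1$, and such that
$$\mathcal I(v):=\int_\Omega v^2dx\le C\|v\|_m^2\qquad\text{for all }v=v_{\mathbf c}.$$
Write $v(x)=\sum_jv_j(x_j)$, with one term for each block of coefficients.

Let $G_j$ be the set of $u$ for which the section $\Omega_u$ of $\Omega$ at $x_j=u$ has measure at least $3/4$. For $p=1$, this means $G_1=\Omega$. Then $|G_j^c|\le4\delta_1$.

If $u,u'\in G_j$, their sections meet in a set of measure at least $1/2$. Since $v_j(u)-v_j(u')=v(u,y)-v(u',y)$ for every $y$,
$$(v_j(u)-v_j(u'))^2\le4\int_{\Omega_u}v(u,y)^2dy+4\int_{\Omega_{u'}}v(u',y)^2dy.$$
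Integrating over $G_j\times G_j$ gives $\int_{G_j}(v_j-\bar v_j)^2\le4\mathcal I(v)$, where $\bar v_j$ is the mean of $v_j$ on $G_j$.

The set $\Omega\cap\prod_jG_j$ has measure at least $1/2$. Squaring the identity $\sum_j\bar v_j=v-\sum_j(v_j-\bar v_j)$ and integrating over this set gives $(\sum_j\bar v_j)^2\le C\mathcal I(v)$. The numbers $a_j=\bar v_j-p^{-1}\sum_l\bar v_l$ therefore sum to zero and satisfy
$$\int_{G_j}(v_j-a_j)^2\le C\mathcal I(v).$$

Let $A_j$ be the set of $k$ for which $G_j$ covers at least half of $[k/K,(k+1)/K)$. It misses at most $8\delta_1K\le\delta K$ elements. By (W1), the coefficients of $v_j-a_j$ are $c_{jk}-a_j$. Choose $t>0$ with $\rho(t)\le1/4$. For $k\in A_j$, (1) and (2) give
$$\int_{G_j\cap[k/K,(k+1)/K)}(v_j-a_j)^2\ge\frac{t^2}{4K}(c_{jk}-a_j)^2.$$
Summing over $j$ and $k$ proves (3). ∎

The same calculation with $\Omega=[0,1]^p$ gives the deterministic bound
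$$\min_{a_1+\dots+a_p=0}\ \sum_{j,k}(c_{jk}-a_j)^2\le CK\|v_{\mathbf c}\|^2.\tag{5}$$

## Appendix E. Proof of Lemma 3

### Construction

We use a small $\delta>0$ and a large $R\ge2L/\delta$, both fixed below. Choose $t>0$ with $\rho(2t)\le\delta$.

Call the first $m=\lceil\delta n\rceil$ design points the pilot sample. Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds for this sample, with twice the constant. Applying that lemma to $m-1$ pilot points other than $X_i$ gives, for large $\lambda$,
$$\mathbb P(\mathcal E^c\mid X_i)\le e^{-\zeta n}.\tag{6}$$

Outside $\mathcal E$, declare every index a hole and put $a_j=0$. On $\mathcal E$, take the first admissible family $(A_j)$ in a fixed enumeration. Let $a_j(\mathbf c)$ be the minimizers in (3), which are unique and linear in $\mathbf c$. We make the following definitions.

- An index $(j,k)$ is *light* if $k\in A_j$ and its support contains at most $R\lambda$ of the $n$ design points.
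- A design point in $I_{jk}$ is *clean* for that cell if every index $(j',k')$ with $j'\ne j$ whose support contains the point is light.
- The cell $I_{jk}$ is *good* if
$$\sum_{\text{clean }X_i\in I_{jk}}\big(z\cdot\Phi(KX_{ij}-k)\big)^2\ge\delta t^2\lambda|z|^2\qquad\text{for all }z\in\mathbb R^L.$$
- An index is a *hole* if none of the $L$ cells forming its support is good.

### Part (a)

There is nothing to prove outside $\mathcal E$. On $\mathcal E$, let $I_{jk}$ be good and take $z=(\tilde c_{j,k-l})_{l=0}^{L-1}$. By (2), $z\cdot\Phi(KX_{ij}-k)$ equals $v_{\mathbf c}(X_i)$ minus the other components of $v_{\tilde{\mathbf c}}$ at $X_i$. At a clean point, those components involve at most $pL$ indices, all light. Hence
$$\lambda|z|^2\le C\sum_{X_i\in I_{jk}}\Big(v_{\mathbf c}(X_i)^2+\sum_{\nu\text{ light}:\,X_i\in S_\nu}\tilde c_\nu^2\Big).$$
Each design point lies in $p$ cells. Summing over the good cells gives
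$$\lambda\sum_{\nu\notin H}\tilde c_\nu^2\le C|\mathbf B\mathbf c|^2+CR\lambda\sum_j\sum_{k\in A_j}\tilde c_{jk}^2.$$
By (3), the last double sum is at most $CK|\mathbf B\mathbf c|^2/m\le C|\mathbf B\mathbf c|^2/(\delta\lambda)$. This proves (a).

### Part (b)

One support consists of $L$ cells, and two distinct supports together involve at least $L+1$ cells. It is therefore enough to prove the following for a fixed family $\mathcal T$ of $\tau\in\{L,L+1\}$ cells:
$$\mathbb P(\mathcal E^c\text{ occurs, or no cell of }\mathcal T\text{ is good}\mid X_i)\le q^\tau.\tag{7}$$

Let $U$ be the union of these cells. There are $n'\ge(1-2\delta)n$ design points other than $X_i$ and the pilot points. Condition on $X_i$, on the pilot sample, on which of the $n'$ points fall in $U$, and on the positions of those outside $U$.

The remaining points are independent with law $\mu(\cdot\mid U)$. Their number $Z$ has distribution $\mathrm{Bin}(n',\mu(U))$, independently of $X_i$ and the pilot sample. Since $\mu(U)\le\tau M/K$,
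$$\mathbb P(Z>R\lambda/2)\le\exp\{(e-1)\tau M\lambda-R\lambda/2\}.\tag{8}$$

Work on $\mathcal E$. Call $(j,k)$ *safe* if $k\in A_j$ and its support contains at most $R\lambda/2$ of the points whose positions have been revealed. In each coordinate, at most $\delta K+2LK/R\le2\delta K$ indices are unsafe. If $Z\le R\lambda/2$, every safe index is light.

Take a finite net $\mathcal Z$ of the unit sphere such that each unit vector $z$ has some $z'\in\mathcal Z$ with $\|(z-z')\cdot\Phi\|_\infty\le t$. Choose $z_I\in\mathcal Z$ for each $I\in\mathcal T$. From each cell $I=I_{jk}\in\mathcal T$, remove:

1. the other cells of $\mathcal T$;
2. the supports of unsafe indices in coordinates other than $j$;
3. the points where $|z_I\cdot\Phi(Kx_j-k)|\le2t$.

For $K\ge1/\delta$, this removes $\mu$-measure at most $C_0\delta/K$ from $I$, where $C_0$ depends only on $M,p,L$. The remaining pieces are disjoint. Their union $G$ therefore satisfies
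$$\mu(G)\ge g:=\tau(h_*-C_0\delta)/K.$$

Suppose that $Z\le R\lambda/2$ and that no cell of $\mathcal T$ is good. For each cell, take a unit vector $z$ violating the defining inequality, and let $z_I$ be its approximation in the net. Every design point in the remaining piece of that cell is clean and has $|z\cdot\Phi|>t$. There are thus fewer than $\delta\lambda$ such points. So, for some choice of $(z_I)$, the set $G$ contains fewer than $\tau\delta\lambda$ of the $Z$ unrevealed points.

For a fixed choice, apply Markov's inequality to $\delta$ raised to the number of these points in $G$. The conditional probability of the last event is at most
$$\delta^{-\tau\delta\lambda}\big(1-(1-\delta)g/\mu(U)\big)^Z.$$
The expectation of this bound is
$$\delta^{-\tau\delta\lambda}\big(1-(1-\delta)g\big)^{n'}\le\exp\Big\{-\tau\lambda\big[(1-2\delta)(1-\delta)(h_*-C_0\delta)-\delta\log(1/\delta)\big]\Big\}.$$

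Fix $\delta$ so that the square bracket exceeds $h_*-\eta/2$. Then fix $R$ so that (8) is at most $e^{-\tau h_*\lambda}$. For large $K$, the bound (6) is also at most $e^{-\tau h_*\lambda}$, because $n=K\lambda$. The probability in (7) is now at most
$$(|\mathcal Z|^\tau+2)\,e^{-\tau(h_*-\eta/2)\lambda},$$
which is at most $q^\tau$ for large $\lambda$. ∎

## Appendix F. Proof of Lemma 4

We use an elementary fact, here and in the next two appendices. If a linear functional $\ell$ satisfies $|\ell(\mathbf c)|\le A|\mathbf B\mathbf c|$ for all $\mathbf c$, there is a unique $w$ in the column space of $\mathbf B$ with
$$\ell(\mathbf c)=w\cdot\mathbf B\mathbf c,\qquad|w|\le A,\qquad\ell(\hat{\mathbf c})=w\cdot\mathbf Y.\tag{9}$$
The last identity holds for every least squares solution, since $\mathbf B\hat{\mathbf c}$ is the projection of $\mathbf Y$ on that space.

Decreasing $\eta$ strengthens the lemma, so we may assume $(L+1)(h_*-\eta)>L(h_*+\eta)$.

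### Part 1: Supports containing one observation

Relabel the coordinates so that $h_1\le h_*+\eta/2$ on some interval. Choose a set $\mathcal K$ of at least $\zeta K$ indices $(1,k)$ whose supports are disjoint and lie over that interval. Since $L\ge2$, no two of them are neighbors.

For $\nu\in\mathcal K$, let
$$S_\nu^t=\{x:0<|\phi_\nu(x)|\le t\},\qquad\pi_\nu=\mu(S_\nu^t)\ge h_*\omega(t)/K.$$
Let $E_\nu$ be the event that $S_\nu$ contains exactly one design point, and that this point lies in $S_\nu^t$. For large $K$,
$$\mathbb P(E_\nu)=n\pi_\nu(1-\mu(S_\nu))^{n-1}\ge n\pi_\nu e^{-L(h_*+\eta)\lambda}.\tag{10}$$
For distinct $\nu,\nu'\in\mathcal K$,
$$\mathbb P(E_\nu\cap E_{\nu'})=n(n-1)\pi_\nu\pi_{\nu'}\big(1-\mu(S_\nu)-\mu(S_{\nu'})\big)^{n-2}\le(1+C/K)\,\mathbb P(E_\nu)\mathbb P(E_{\nu'}).$$
The number $Z$ of these events that occur therefore satisfies
$$\mathbb EZ\ge\zeta\lambda Kt^2\Lambda_n,\qquad\operatorname{Var}Z\le\mathbb EZ+C(\mathbb EZ)^2/K.\tag{11}$$

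### Part 2: The surrounding coefficients are determined

Suppose that $E_\nu$ occurs, with design point $X_i$. Let $\mathcal N$ consist of $\nu^-$, $\nu^+$ and all indices whose supports contain $X_i$. Call $\nu$ a *witness* if $\mathcal N\setminus\{\nu\}$ contains no hole of Lemma 3.

Let $\mathbf c$ be the unit vector $\mathbf e_\nu$. On $E_\nu$, we have $|\mathbf B\mathbf c|\le t$ and $\tilde c_\nu-\tilde c_{\nu^\pm}=1$. For large $\lambda$, Lemma 3(a) forces either $\nu$ or both of its neighbors to be holes. Hence, if $E_\nu$ occurs and $\nu$ is not a witness, $\mathcal N$ contains two holes.

Conditioning on $X_i$, summing over $i$, and using Lemma 3(b) and (10), we find
$$\mathbb P(E_\nu\text{ occurs and }\nu\text{ is not a witness})\le Cn\pi_\nu q^{L+1}=o(\mathbb P(E_\nu)),$$
uniformly in $\nu$. So the number $Z'\le Z$ of witnesses satisfies $\mathbb E(Z-Z')=o(\mathbb EZ)$. If $\mathbb EZ\to\infty$, then (11) also gives $Z'/\mathbb EZ\to1$ in probability.

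### Part 3: Witnesses produce large errors

For a witness $\nu$ with design point $X_i$, define
$$\ell(\mathbf c)=v_{\mathbf c}(X_i)-\phi_\nu(X_i)(c_\nu-c_{\nu^-}).$$
The coefficient $c_\nu$ cancels, so $\ell$ involves no holes. Also $\ell(\mathbf c)=\ell(\tilde{\mathbf c})$. By Lemma 3(a), $\ell$ has a representation (9).

Let $\nu'$ be any witness, possibly $\nu$ itself, with design point $X_{i'}$. Then $\ell(\mathbf e_{\nu'})=0$, and column $\nu'$ of $\mathbf B$ has its only nonzero entry in row $i'$. Hence $w_{i'}=0$.

The normal equation for column $\nu$ says that $\hat f_n(X_i)=Y_i$. Therefore
$$\phi_\nu(X_i)(\hat c_\nu-\hat c_{\nu^-})=\sigma\epsilon_i+f(X_i)-w\cdot\mathbf Y,$$
where $w\cdot\mathbf Y$ involves none of the errors at witness points.

Since $\epsilon$ is not constant, there is $\zeta_0>0$ with $\mathbb P(|\sigma\epsilon-y|\ge\zeta_0)\ge\zeta_0$ for all real $y$. Condition on the design and on the errors at all other points. The events
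$$|\hat c_\nu-\hat c_{\nu^-}|\ge\zeta_0/t\tag{12}$$
are then independent over the witnesses, and each has probability at least $\zeta_0$.

Suppose that (12) holds for $\nu=(1,k)$, and fix $x_2,\dots,x_p$. By (W1) and (2), on $I_{1k}$ the fit has the form $z\cdot\Phi(Kx_1-k)$ with $z_0-z_1=\hat c_\nu-\hat c_{\nu^-}$. By (1), $|\hat f_n|\ge\zeta/t$ on at least half of the cell. Now $\beta_n\ge1/t$, the function $f$ is bounded, and $t\to0$. So this cell contributes at least $\zeta/(Kt^2)$ to the squared error.

If $Z''$ counts the witnesses satisfying (12), we have shown that
$$\|T_{\beta_n}\hat f_n-f\|^2\ge\zeta Z''/(Kt^2).$$
By Part 2 and (11), the right side has expectation at least $\zeta\lambda\Lambda_n$. If $Kt^2\Lambda_n\to\infty$, Part 2 and the conditional Chebyshev inequality show that it is at least $\zeta\lambda\Lambda_n$ with probability tending to one. Since $\lambda\to\infty$, the lemma follows. ∎

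For Remark (i) of Section 3.5, consider instead the events that $S_\nu$ is empty, for $\nu\in\mathcal K$. They are pairwise negatively correlated. Their expected number is at least $\zeta Ke^{-L(h_*+\eta)\lambda}$, which tends to infinity if $\liminf K\log n/n>Lh_*$ and $\eta$ is small. Chebyshev's inequality gives the claim.

## Appendix G. Proof of Theorem 1

Let $0<\kappa_1<\kappa$. By the definition of $\kappa$ and (W3), we can choose $0<\gamma<\alpha$ and $\eta>0$ such that
$$\kappa_1(1-\gamma/2)<L(h_*-\eta),\qquad\kappa_1<(L+1)(h_*-\eta).$$
Note that $\gamma<1$. We apply Lemma 3 with this $\eta$. Then
$$b^{1-\gamma/2}q^L+b\,q^{L+1}\le2e^{-\zeta\lambda}\qquad\text{for }1\le b\le e^{\kappa_1\lambda}.\tag{13}$$

### Part 1: Approximation

Let $v^0$ have coefficients $f_j(k/K)$, $0\le k<K$. By (W1), its $j$-th component differs from $f_j$ on a grid interval by at most $C$ times the oscillation of $f_j$ over that interval and the $L-1$ preceding ones, taken cyclically. Hence (A2) gives $e_n^2\le\|f-v^0\|^2\le C/K$.

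Let $v^*$ be the projection of $f$ on $\mathcal F_n$ in $\mathbb L_2(\mu)$. Then $\|v^*-v^0\|^2\le C/K$. By (5), we may write $v^*=v_{\mathbf c^*}$ with $\max_\nu|c_\nu^*|\le C$.

Put $r_i=(f-v^*)(X_i)$. The variables $r_i^2$ are independent and uniformly bounded, with mean $e_n^2\le C/K$. Thus $\mathbb Ee^{|r|^2}\le e^{C\lambda}$, and for a suitable $C_1$,
$$\mathbb P(|r|^2>C_1\lambda)\le q^{L+1}.\tag{14}$$

### Part 2: Decomposition of the error

Call a hole *isolated* if neither neighbor is a hole and no design point in its support lies in the support of another hole. Let $H_1$ be the set of isolated holes whose supports contain a design point. Let $H_2$ be the set of holes that are not isolated. For $\nu\in H_1$, put
$$W_\nu=\max_{i:\,X_i\in S_\nu}|\phi_\nu(X_i)|^{-1}.$$
This is almost surely finite by (W2).

Each design point lies in $pL$ supports, and $\mathbb E[|\phi_\nu(X)|^{-\gamma}\mathbf 1_{S_\nu}(X)]\le C/K$. Conditioning on $X_i$ in Lemma 3(b) and summing over $i$ gives
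$$\mathbb E|H|\le pKq^L,\qquad\mathbb E|H_2|\le Cnq^{L+1},\qquad\mathbb E\sum_{\nu\in H_1}W_\nu^\gamma\le Cnq^L.\tag{15}$$

If $\nu\in H_1$ and $X_i\in S_\nu$, then
$$\tilde c_\nu\phi_\nu(X_i)=v_{\mathbf c}(X_i)-\sum_{\nu'\notin H}\tilde c_{\nu'}\phi_{\nu'}(X_i).$$
By Lemma 3(a),
$$|\tilde c_\nu|\le CW_\nu|\mathbf B\mathbf c|\qquad\text{for all }\mathbf c.\tag{16}$$

Let $\mathbf d$ be the image of $\hat{\mathbf c}-\mathbf c^*$ under the map $\mathbf c\mapsto\tilde{\mathbf c}$. Then $\hat f_n-v^*=v_{\mathbf d}$ and $\mathbf B\mathbf d=\Pi(r+\sigma\boldsymbol\epsilon)$, where $\Pi$ is the projection on the column space of $\mathbf B$.

For $\beta\ge\|f\|_\infty$, we have $|T_\beta\hat f_n-f|\le\min(2\beta,|\hat f_n-f|)$. The supports have bounded overlap and measure at most $C/K$, so
$$\|T_\beta\hat f_n-f\|^2\le Ce_n^2+\frac CK\sum_\nu\min(\beta^2,d_\nu^2).$$

Lemma 3(a) controls the indices that are not holes. For an isolated hole with empty support, regularity and the bound on $\mathbf c^*$ give $d_\nu^2\le C(1+d_{\nu^-}^2+d_{\nu^+}^2)$, and neither neighbor is a hole. Consequently
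$$\|T_\beta\hat f_n-f\|^2\le C\Big\{e_n^2+\frac{|\Pi(r+\sigma\boldsymbol\epsilon)|^2}n+\frac{|H|+\beta^2|H_2|}K+\frac1K\sum_{\nu\in H_1}\min(\beta^2,d_\nu^2)\Big\}.\tag{17}$$
This also holds for $\beta=\infty$, with the convention $\infty\cdot0=0$.

### Part 3: Proof of (i)

Choose $\kappa_1<\kappa$ so that $\beta_n^2\le e^{\kappa_1\lambda}$ for large $n$. Since $\Pi$ has rank at most $pK$,
$$\mathbb E|\Pi(r+\sigma\boldsymbol\epsilon)|^2\le ne_n^2+\sigma^2pK.$$

For $\nu\in H_1$, (9) and (16) give $d_\nu=w\cdot(r+\sigma\boldsymbol\epsilon)$ with $|w|\le CW_\nu$. Use $\min(\beta^2,d^2)\le\beta^{2-\gamma}|d|^\gamma$ and Jensen's inequality. On the event $|r|^2\le C_1\lambda$, we get
$$\mathbb E\big[\min(\beta_n^2,d_\nu^2)\mid X_1,\dots,X_n\big]\le C\lambda\beta_n^{2-\gamma}W_\nu^\gamma.$$
Outside that event, bound the squared error by $4\beta_n^2$. Then (14), (15) and (17) give
$$\mathbb E\|T_{\beta_n}\hat f_n-f\|^2\le C\Big\{e_n^2+\frac Kn+\lambda^2\big(\beta_n^{2-\gamma}q^L+\beta_n^2q^{L+1}\big)\Big\}.$$
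By (13), the last term is $O(\lambda^2e^{-\zeta\lambda})=O(K/n)$. This proves (i).

### Part 4: Proof of (ii)

We treat any $b_n\le\beta_n^2$ for which $K_n$ is supercritical. Along the given subsequence, eventually $\lambda\le\log b_n/\kappa_2$ for some $\kappa_2>\kappa$.

Choose $u_l\to0$ with $\omega(u_l)=u_l^{\alpha+o(1)}$. For each $l$, let $n$ be the first member of the subsequence with $b_n\ge u_l^{-2}$, and set $t=u_l$. Then $\beta_n\ge1/t$. The condition on consecutive members of the subsequence gives $t=b_n^{-1/2+o(1)}$. For B-splines one can take $t=b_n^{-1/2}$ directly, so that condition is not needed.

Since $Lh_*/\kappa_2<1-\alpha/2$, a small enough $\eta$ in Lemma 4 gives, along these sample sizes,
$$\Lambda_n\ge b_n^{\,1-\alpha/2-L(h_*+\eta)/\kappa_2+o(1)}\ge b_n^\zeta\longrightarrow\infty.\tag{18}$$
Taking $b_n=\beta_n^2$ proves (ii). ∎

## Appendix H. Proof of Theorem 2

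### Part 1: Proof of (i)

Truncation at a level above $\|f\|_\infty$ can only reduce the error, so we take $\beta_n=\infty$.

Cover the sample sizes by consecutive blocks $[m,m']$ with $m'/m$ tending to a constant in $(1,2)$. If this constant is close enough to one, there is $\kappa_1<\kappa$ with the following property. In all late blocks, every value $K$ taken by $K_n$ satisfies
$$m\le e^{\kappa_1\lambda},\qquad\text{where now }\lambda=m/K.$$
Choose $\gamma$ and $\eta$ as in Appendix G. Fix a block and one such value $K$.

Apply Lemma 3 to $X_1,\dots,X_m$. Part (a) remains true for the design matrix $\mathbf B_n$ of every larger sample. Part (b) also holds for $i>m$, by independence. Define $r$, isolation, $H_1$, $H_2$ and $W_\nu$ using all of $X_1,\dots,X_{m'}$. Then (14) and (15) hold with $n$ replaced by $m$.

Moreover, (17) holds for each $n$ in the block with $K_n=K$. Its last sum is then restricted to those $\nu\in H_1$ whose supports have been reached by time $n$.

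Fix $\nu\in H_1$, and let $n_0$ be the first $n\in[m,m']$ at which its support is nonempty. For $n_0\le n\le m'$, let $w_n$ represent the functional $\mathbf c\mapsto\tilde c_\nu$ through $\mathbf B_n$, as in (9). Pad these vectors with zeros. By (16), $|w_n|\le CW_\nu$.

For $n\le n'$, the vector $w_n$ also represents this functional through $\mathbf B_{n'}$. So $w_{n'}$ is its projection on the column space of $\mathbf B_{n'}$, and $w_n\cdot w_{n'}=|w_{n'}|^2$. The differences $w_n-w_{n+1}$ are therefore orthogonal, and their squared lengths sum to at most $|w_{n_0}|^2$. By Theorem RM,
$$\mathbb E\Big[\max_{n_0\le n\le m'}(w_n\cdot\boldsymbol\epsilon)^2\ \Big|\ X_1,\dots,X_{m'}\Big]\le CW_\nu^2\log^2m\le C\lambda^2W_\nu^2.$$

Put $D_\nu=\max_n|w_n\cdot(r+\sigma\boldsymbol\epsilon)|$. This bounds every $|d_\nu|$ that occurs in the last sum of (17) during the block. On the event $|r|^2\le C_1\lambda$, the conditional expectation of $D_\nu^\gamma$ is at most $C\lambda W_\nu^\gamma$. Since $(\sum D_\nu^2)^{\gamma/2}\le\sum D_\nu^\gamma$, Markov's inequality and (15) give
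$$\mathbb P\Big(\sum_{\nu\in H_1}D_\nu^2>K/\lambda,\ |r|^2\le C_1\lambda\Big)\le C(\lambda/K)^{\gamma/2}\lambda mq^L\le C\lambda^2m^{1-\gamma/2}q^L.$$
By (14) and (15), we also have
$$\mathbb P(H_2\ne\emptyset)+\mathbb P(|r|^2>C_1\lambda)+\mathbb P(|H|>K/\lambda)\le Cmq^{L+1}+p\lambda q^L.$$

By (13) with $b=m$, these probabilities total at most $C\lambda^2e^{-\zeta\lambda}\le Cm^{-\zeta'}$ for some $\zeta'>0$. Each block has $O(\log m)$ possible values of $K$, and $m$ grows geometrically. The Borel–Cantelli lemma and (17) now show that, almost surely for all large $n$,
$$\|\hat f_n-f\|^2\le C\Big(\frac1{K_n}+\frac{K_n}n+\frac{|\Pi\boldsymbol\epsilon|^2}n\Big).$$

It remains to treat the last term. Given $\delta>0$, write $\epsilon=\epsilon'+\epsilon''$, with $\epsilon'$ a bounded centered function of $\epsilon$ and $\mathbb E(\epsilon'')^2\le\delta$. The strong law of large numbers gives $\limsup|\Pi\boldsymbol\epsilon''|^2/n\le\delta$ almost surely.

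Conditionally on the design, the unit sphere in the range of $\Pi$ has a $1/2$-net with at most $5^{pK_n}$ elements. Hoeffding's inequality gives
$$\mathbb P\big(|\Pi\boldsymbol\epsilon'|^2>\delta n\big)\le5^{pK_n}e^{-\zeta n}.$$
This is summable because $K_n=o(n)$. Since $\delta$ is arbitrary, $|\Pi\boldsymbol\epsilon|^2/n\to0$ almost surely, and (i) follows.

### Part 2: Proof of (ii) and (iii)

The proofs of Theorem 1(i) and of part (i) apply along any infinite set of sample sizes. Use the former where $\beta_n^2\le n$, and the latter where $\beta_n^2>n$. This proves (ii).

For (iii), take $b_n=\min(\beta_n^2,n)$ in Part 4 of Appendix G. There $t^2\ge1/b_n\ge1/n$ and $\lambda\le\log b_n/\kappa_2$. By (18),
$$Kt^2\Lambda_n\ge b_n^\zeta/\lambda\longrightarrow\infty.$$
The second assertion of Lemma 4 shows that, along that subsequence, the squared error is at least $\Lambda_n\to\infty$ with probability tending to one. ∎
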